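# A Covariance Proof of the Variance Comparison between IPA and Likelihood Ratio Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cui, Liu and Wang showed that the Infinitesimal Perturbation Analysis (IPA) estimator of a call option's Delta has smaller variance than the Likelihood Ratio (LR) estimator, with an explicit bound on the ratio. Their theorem assumes that the underlying quantity is a scale factor times a positive, square integrable random variable with a differentiable density. We give a short proof under the same assumptions: we compute the covariance of the two estimators given exercise and apply the Cauchy–Schwarz inequality once. The resulting bound is slightly stronger than theirs. At zero strike the same step gives their factor of four for linear payoffs, which we show is best possible.

*Keywords:* Stochastic Gradient, Infinitesimal Perturbation Analysis, Likelihood Ratio, Covariance Inequality, Option Delta

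## 1. Introduction

Sensitivity analysis of a simulated system requires the derivative of an expected output $\mathbb E[Y(\theta)]$ in a parameter $\theta$. Infinitesimal perturbation analysis (IPA) estimates it by differentiating the simulated output. The likelihood ratio (LR) method multiplies the output by the score of its underlying density. When both are unbiased, experience in option pricing favors IPA [1, 2].

Cui et al. [3] gave a sufficient condition for IPA to have the smaller variance, and showed by counterexample that the order can be reversed. Cui, Liu and Wang [4] sharpened that result and then treated scale families with no assumption on the shape of the density. For linear payoffs they showed that the ratio of the LR variance to the IPA variance exceeds four. For call payoffs they bounded it below by an explicit number greater than one. The latter result, [4, Proposition 4], is our main subject, and we know of no proof other than theirs.

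That proof has two stages. It first establishes a sharp family of weighted inequalities for $(f'/f)^2$, where $f$ is a density, through a power change of variables. It then expands the second moment of the LR estimator, integrates the cross terms by parts, and applies three members of the family to the overshoot above the strike.

Our proof needs neither stage. The second moment of the LR estimator is quadratic in the score, but its covariance with the IPA estimator is linear in the score. Integration by parts therefore evaluates this covariance exactly, and the Cauchy–Schwarz inequality turns it into the variance bound. Linear and call payoffs are handled together.

The technique is classical. Integration by parts followed by Cauchy–Schwarz is the Cramér–Rao argument, developed for variance bounds by Cacoullos [5] and within Stein's method in [6, 7]. We also retain two ideas from [4]: conditioning on exercise, and using a moment assumption to remove boundary terms. Our contribution is to apply the covariance argument directly to the pair of estimators.

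Section 2 sets up the problem and gives the covariance identity. Section 3 states the theorem on Delta, and Section 4 concludes. The proofs are in the Appendix. The proof of the main theorem uses only Lemmas 1 and 2.

## 2. General Results

Let $X(\theta)$ have density $f_X(x;\theta)$, and let $Y(\theta)=\psi(X(\theta))$ for a fixed function $\psi$. The IPA and LR estimators are

$$
I_Y=Y'(\theta),\qquad L_Y=Y(\theta)\,\frac{\partial_\theta f_X(x;\theta)}{f_X(x;\theta)}\bigg|_{x=X(\theta)} .
$$

A variable that is not square integrable is assigned infinite variance.

For completeness we first record Propositions 1 and 2 of [4]. They are not used later, and our proof only condenses the original one. As in [4], they rest on regularity assumptions. The set where $f_X>0$ does not depend on $\theta$, both $Y$ and $f_X$ are twice differentiable in $\theta$, and derivatives may be interchanged with the integrals involved, all of which are finite.

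**Proposition 1.** *Under these regularity assumptions, suppose that $Y(\theta)Y''(\theta)\ge0$. Put $\gamma=1$ if $f_X$ is log-concave in $\theta$, or $\gamma=2$ if $1/f_X$ is convex in $\theta$. In either case,*

$$
\mathbb E[L_Y^2]\ge\tfrac2\gamma\,\mathbb E[I_Y^2]\qquad\text{and}\qquad \operatorname{Var}(L_Y)\ge\tfrac2\gamma\operatorname{Var}(I_Y).
$$

From now on we drop those assumptions and work in the scale model of [4].

**Assumption A.** *We have $X(\theta)=g(\theta)Z$, where $g$ is differentiable and $g(\theta)g'(\theta)\ne0$. The random variable $Z$ is positive, does not depend on $\theta$, satisfies $\mathbb E[Z^2]<\infty$, and has a density $f$ that is differentiable on $(0,\infty)$.*

Define $\rho(z)=-(zf(z))'/f(z)$ where $f(z)>0$, and $\rho(z)=0$ elsewhere. Since $f\ge 0$, the derivative $f'$ vanishes wherever $f$ does. Hence

$$
(zf(z))'=-\rho(z)f(z)\qquad\text{for all }z>0. \tag{1}
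$$

Differentiating $f_X(x;\theta)=f(x/g(\theta))/|g(\theta)|$ in $\theta$ gives

$$
L_Y=Y(\theta)\,\frac{g'(\theta)}{g(\theta)}\,\rho(Z). \tag{2}
$$

The following calculus fact disposes of all boundary terms.

**Lemma 1.** *Let $H$ be differentiable on $(m,\infty)$. If $H'(z)$ and $H(z)/(z-m)$ are integrable there, then $\int_m^\infty H'(z)\,dz=0$.*

The next lemma is the key step.

**Lemma 2.** *Under Assumption A, let $m\ge0$ be such that $A=\{Z>m\}$ has positive probability. Write $\mu=\mathbb E[Z\mid A]$, $\sigma^2=\operatorname{Var}(Z\mid A)$ and $L=(Z-m)^+\rho(Z)$. If $\mathbb E[L^2]<\infty$, then*

$$
\mathbb E[L\mid A]=\mu,\qquad \operatorname{Cov}(L,Z\mid A)=2\sigma^2+\mu(\mu-m), \tag{3}
$$

*and consequently*

$$
\operatorname{Var}(L\mid A)\ \ge\ \frac{\big(2\sigma^2+\mu(\mu-m)\big)^2}{\sigma^2}\ >\ 4\sigma^2+4\mu(\mu-m). \tag{4}
$$

Taking $m=0$ gives a refinement of [4, Proposition 3].

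**Proposition 2.** *Under Assumption A, let $Y(\theta)=X(\theta)$. Then*

$$
\frac{\operatorname{Var}(L_Y)}{\operatorname{Var}(I_Y)}\ \ge\ \left(2+\frac{(\mathbb E[Z])^2}{\operatorname{Var}(Z)}\right)^2>4,
$$

*and $4$ cannot be replaced by a larger constant.*

## 3. Delta Estimators for Call Options

Delta is the derivative of an option's price in the initial asset price $\theta=S_0$. Suppose that $S_t=S_0R_t$, where the positive process $R$ does not depend on $S_0$. The European and arithmetic Asian calls with strike $K$ then pay $(\theta Z-K)^+$, with $Z=R_T$ and $Z=\frac1n\sum_{i=1}^nR_{t_i}$ respectively. The following theorem covers both whenever this $Z$ is square integrable and has a differentiable density. As in [4], the LR estimator is the one built from the density of $X(\theta)$.

**Theorem 1.** *Under Assumption A, let $Y(\theta)=(X(\theta)-K)^+$ with $K>0$. Suppose that $p=\mathbb P(X(\theta)>K)\in(0,1)$, and put $\delta=\mathbb E[(X(\theta)-K)/K\mid X(\theta)>K]$. Then*

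$$
\frac{\operatorname{Var}(L_Y)}{\operatorname{Var}(I_Y)}\ >\ \min\left\{4,\ 1+\frac{4\delta}{(1-p)(1+\delta)}\right\}\ >\ 1. \tag{5}
$$

Under the same hypotheses, [4, Proposition 4] gives the lower bound

$$
\min\left\{4,\ 1+\frac{3\delta^2+2\delta}{(1-p)(1+\delta)^2}\right\}.
$$

Written over this denominator, the fraction in (5) has numerator $4\delta^2+4\delta$. Since $\delta>0$, Theorem 1 implies that result in full, and it improves the bound whenever the latter is below $4$.

## 4. Conclusion and Future Work

In the scale model, the variance comparison follows from the covariance identity (3). Given exercise, the regression slope of the LR estimator on the IPA estimator exceeds two whenever the LR variance is finite, and the factor four is the square of that threshold. We have shown that four is optimal for linear payoffs, but we do not claim that (5) is optimal for given $p$ and $\delta$. It would be interesting to know which other payoffs and parametric families admit an equally simple covariance formula.

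## Appendix

We use the fundamental theorem of calculus in the following form [8, Theorem 7.21]: if $H$ is differentiable at every point of $[a,b]$ and $H'$ is integrable, then $H(b)-H(a)=\int_a^bH'$.

**Proof of Proposition 1.** The hypothesis on the density says that $f_X\,\partial_\theta^2f_X\le\gamma\,(\partial_\theta f_X)^2$. Differentiating $\mathbb E[Y^2]=\int\psi^2f_X\,dx$ twice gives

$$
2\mathbb E[I_Y^2]\le 2\mathbb E[(Y')^2+YY'']=\int\psi^2\,\partial_\theta^2f_X\,dx\le\gamma\,\mathbb E[L_Y^2].
$$

The variance inequality follows because the two estimators have the same mean and $2/\gamma\ge1$. $\square$

**Proof of Lemma 1.** Since $H'$ is integrable, $H$ has finite limits at $m$ and at $\infty$, and $\int_m^\infty H'$ is their difference. Both limits are zero, because $H(z)/(z-m)$ is integrable while $1/(z-m)$ is integrable at neither end. $\square$

**Proof of Lemma 2.** For $j=1,2$ and $z>m$, let $H_j(z)=(z-m)z^jf(z)$. By (1),

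$$
\begin{aligned}
H_1'(z)&=\big[z-(z-m)\rho(z)\big]f(z),\\
H_2'(z)&=\big[z(2z-m)-z(z-m)\rho(z)\big]f(z).
\end{aligned}
$$

These derivatives are integrable on $(m,\infty)$ because $Z$ and $L$ are square integrable. So is $H_j(z)/(z-m)=z^jf(z)$. Lemma 1 therefore gives

$$
\mathbb E[L\mid A]=\mu,\qquad \mathbb E[LZ\mid A]=\mathbb E[Z(2Z-m)\mid A]=2\sigma^2+2\mu^2-m\mu,
$$

which proves (3). We have $\sigma>0$ since $Z$ has a density, and the first inequality in (4) is Cauchy–Schwarz. The second follows by expanding the square, since $\mu(\mu-m)>0$. $\square$

**Proof of Proposition 2.** With $m=0$, (2) gives $L_Y=g'(\theta)L$, and $I_Y=g'(\theta)Z$. The bound is trivial if $\mathbb E[L^2]=\infty$. Otherwise it is (4) divided by $\sigma^2$.

For optimality, take $f(z)\propto z^{-\beta-1}e^{-1/z}$ with $\beta>2$, so that $\mathbb E[Z^2]<\infty$. Then $\rho(z)=\beta-1/z$ and $L=\beta Z-1$. The variance ratio is $\beta^2$, which tends to $4$ as $\beta\downarrow2$. $\square$

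**Proof of Theorem 1.** Since $p>0$ and $K>0$, we have $g(\theta)>0$. Take $m=K/g(\theta)$ in the notation of Lemma 2. Then $\mathbb P(A)=p$ and $\mu=m(1+\delta)$, and by (2),

$$
I_Y=g'(\theta)\,Z\mathbf 1_A,\qquad L_Y=g'(\theta)\,L .
$$

As $0<\operatorname{Var}(I_Y)<\infty$, we may assume $\mathbb E[L^2]<\infty$. Both $Z\mathbf 1_A$ and $L$ vanish off $A$, and by (3) both have conditional mean $\mu$ on $A$. The law of total variance and (4) give

$$
\frac{\operatorname{Var}(L_Y)}{\operatorname{Var}(I_Y)}
=\frac{p\operatorname{Var}(L\mid A)+p(1-p)\mu^2}{p\sigma^2+p(1-p)\mu^2}
>\frac{4\sigma^2+\big[(1-p)\mu^2+4\mu(\mu-m)\big]}{\sigma^2+(1-p)\mu^2}.
$$

For positive numbers, $(a+b)/(c+d)\ge\min\{a/c,\,b/d\}$. Here the two quotients are $4$ and

$$
1+\frac{4(\mu-m)}{(1-p)\mu}=1+\frac{4\delta}{(1-p)(1+\delta)}>1 .
$$

This proves (5). $\square$

**Remark.** We did not need the weighted inequality [4, Lemma 1], but it too has a short proof. Let $Z>0$ have a differentiable density $f$, let $n\ge0$ with $\mathbb E[Z^n]<\infty$, and put $U=-Zf'(Z)/f(Z)$. The inequality states that

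$$
\mathbb E[Z^nU^2]>(n+1)^2\,\mathbb E[Z^n].
$$

This is the weighted Hardy inequality [9] for $\sqrt f$, and the usual argument of completing a square applies. We may assume the left side is finite. Then $\mathbb E[Z^n|U|]<\infty$ by Cauchy–Schwarz, and Lemma 1 with $m=0$ and $H(z)=z^{n+1}f(z)$ gives $\mathbb E[Z^nU]=(n+1)\mathbb E[Z^n]$. Hence

$$
\mathbb E[Z^nU^2]-(n+1)^2\,\mathbb E[Z^n]=\mathbb E\big[Z^n(U-n-1)^2\big].
$$

If the right side were zero, then $H'=0$ almost everywhere, so $f$ would be a multiple of $z^{-n-1}$ on $(0,\infty)$. No density has this form. The constant is sharp by the example of [4]: for $f(z)\propto(1+z)^{-\beta}$ we have $0\le U\le\beta$, and any $\beta>n+1$ is allowed.
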